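\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wb}{\overline{w}}
\newcommand{\vb}{\overline{v}}
\newcommand{\zb}{\overline{z}}
\newcommand{\GDA}{\texttt{FedOT-GDA}}

\title{\textbf{A Short Convergence Proof for\\ Federated Gradient Descent Ascent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{FedOT} framework of Farnia, Reisizadeh, Pedarsani and Jadbabaie turns personalized federated learning into a min-max problem, which the clients solve by local gradient descent ascent with periodic averaging. The convergence theorem for this method was proved through a system of coupled recursions. In this paper, we give a short, self-contained proof. We view the averaged iterate as running biased stochastic gradient descent on a single function. One quadratic upper bound on that function gives the descent step, and one triangle inequality controls the disagreement among the clients. The proof covers every pair of stepsizes allowed by the original argument, has explicit constants, and saves a factor of the condition number in one term.
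\end{abstract}

\section{Introduction}

Clients in a federated network usually draw their data from different distributions. Farnia, Reisizadeh, Pedarsani and Jadbabaie \cite{fedot} address this by learning a shared classifier together with maps that transport the clients' data to a common distribution. Kantorovich duality converts their training task into a min-max problem. They solve it with \GDA{}, in which the clients take stochastic descent ascent steps and average their variables once every $\tau$ iterations.

Their convergence theorem \cite[Theorem 4]{fedot} shows that this method finds an approximately stationary point when the objective is smooth and strongly concave in the maximization variable. We take it as the main theorem of that paper, where it occupies most of the appendix. The transport results, Theorems 1 and 2, are credited there to Carlier and Ekeland. The generalization bound, Theorem 3, is independent of the convergence theorem and is not treated here.

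The original proof follows six auxiliary sequences through six lemmas, two propositions and a summation lemma from \cite{reisizadeh}. It is long because the estimates depend on one another. Progress in the outer problem depends on the error in the inner problem. That error depends on the drift of the clients, and both are bounded by gradient norms that must be fed back into the first estimate.

In this work, we remove this feedback. We add to the outer objective a multiple of the inner optimality gap, with a weight proportional to the ratio of the stepsizes. For the resulting function, the ascent step is a descent step too, and both steps are short enough for the usual analysis of gradient descent. The drift is bounded separately by a constant. Our contributions are the following:
\begin{itemize}\setlength\itemsep{0em}
\item A proof of the convergence theorem from two elementary lemmas and one telescoping sum. It needs no recursion for the inner error, no Polyak--\L{}ojasiewicz (PL) inequality, and no imported lemma.
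\item An explicit bound under three stepsize conditions in place of five, with $\kappa^2$ in place of $\kappa^3$ in the initialization term.
\item Two supplements on the statement itself, concerning active constraints and a factor $\kappa L$ that appears in the proof in \cite{fedot} but not in its displayed bound. The main proof uses neither.
\end{itemize}

\textbf{Related Work on Federated Min-Max Optimization.} Outside \texttt{FedOT}, the algorithm is known as Local SGDA \cite{deng}. The closest result is due to Sharma, Panda, Joshi and Varshney \cite[Theorem 1]{sharma}. It allows the weaker PL condition, but its stated bound multiplies the variance by $(\tau-1)^2$, whereas the theorem considered here requires a factor linear in $\tau$. Like \cite{reisizadeh,deng,fedot}, that work estimates the outer descent, the inner error and the drift in separate lemmas and then combines them. Later papers treat variants with server stepsizes \cite{sharma2} or with private, projected maximization variables \cite{yashwanth}. We take from the local SGD literature the ideas of following the averaged iterate \cite{stich} and of centering the local gradients when bounding the drift \cite{yu}.

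\textbf{Related Work on Potential Functions.} The sum of the outer objective and a multiple of the inner gap is a known potential on a single machine. It was used by Yang, Kiyavash and He \cite{yang20}, Fiez et al.\ \cite{fiez}, Yang et al.\ \cite{yang22}, and Cho and Yun \cite{cho}. The last of these handles simultaneous updates with inexact gradients and is the closest in technique. A weight proportional to the stepsize ratio appears, for a squared distance, in \cite{sebbouh}. Our completion of squares is the standard one for biased SGD \cite{ajalloeian}, and the facts about the outer objective in Lemma~\ref{lem:potential} are standard as well \cite{lin}, although we reprove them. What we add is the way these ideas are assembled. In particular, the two-block bound \eqref{eq:upper} lets a single expansion of the potential cover the whole stepsize range of \cite{fedot}.

\section{\GDA{} as Descent on a Single Function}

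\subsection{Federated Learning Setting}

There are $n$ nodes with local objectives $\Lh_i$, defined on a Euclidean space of pairs $z=(w,v)$. The problem is
\[
\min_{w\in\cW}\Lambda(w),\qquad
\Lambda(w):=\max_{v\in\cV}\Lh(w,v),\qquad
\Lh:=\frac1n\sum_{i=1}^n\Lh_i .
\]
In \texttt{FedOT}, $w$ parameterizes the classifier and the transport maps, and $v$ parameterizes the dual functions. All nodes start at the same point $z_0=(w_0,v_0)\in\cW\times\cV$. At iteration $t\ge0$ of \GDA{}, node $i$ draws stochastic gradients at $z_t^i=(w_t^i,v_t^i)$ and computes
\[
\bigl(\,w_t^i-\eta_1\widetilde\nabla_w\Lh_i(z_t^i),\;\; v_t^i+\eta_2\widetilde\nabla_v\Lh_i(z_t^i)\,\bigr).
\]
This point becomes $z_{t+1}^i$, except that at every $\tau$th iteration all nodes adopt the average of the $n$ computed points. We write $\zb_t=(\wb_t,\vb_t):=\frac1n\sum_i z_t^i$ and make the assumptions of \cite{fedot}.

\begin{assumption}\label{as:loss}
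(i) The set $\cV$ is closed and convex, with diameter at most $D\in(0,\infty)$. (ii) Each $\Lh_i$ is $\mu$-strongly concave in $v$, and each of the maps $\nabla_w\Lh_i$ and $\nabla_v\Lh_i$ is $L$-Lipschitz in $z$. We put $\kappa:=L/\mu\ge1$. (iii) For $*\in\{w,v\}$ and all $z$, we have $\frac1n\sum_i\|\nabla_*\Lh_i(z)-\nabla_*\Lh(z)\|^2\le\rho_*^2$.
\end{assumption}

\begin{assumption}\label{as:noise}
Given the past, the stochastic gradients are unbiased and independent across nodes, and $\widetilde\nabla_*\Lh_i$ has variance at most $\sigma_*^2$ for $*\in\{w,v\}$.
\end{assumption}

Independence across nodes is implicit in \cite{fedot}, where it produces the terms $\sigma_*^2/n$. The two stochastic gradients of one node may be correlated. The algorithm never projects, and the proof in \cite{fedot} treats the constraints as inactive. We record this convention explicitly, and show in Section~\ref{sec:compare} that some condition of this kind is necessary.

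\begin{assumption}\label{as:inactive}
The iterates $\wb_t$ lie in $\cW$, which may be the whole space. For $w\in\cW$, the unconstrained maximizer of $\Lh(w,\cdot)$ lies in $\cV$.
\end{assumption}

\subsection{The Potential Function}

Let $v^*(w)$ be the maximizer that defines $\Lambda(w)$. For $\theta\in[0,1]$, define the inner gap and the potential by
\[
\Gamma(z):=\Lambda(w)-\Lh(w,v),\qquad P_\theta(z):=\Lambda(w)+\theta\,\Gamma(z).
\]

\begin{lemma}\label{lem:potential}
Let Assumption~\ref{as:loss}(ii) hold, and let $\cV$ be any nonempty closed convex set, possibly the whole space. Then $\nabla\Lambda(w)=\nabla_w\Lh(w,v^*(w))$. For all $z=(w,v)$ and $d=(x,y)$,
\begin{equation}\label{eq:upper}
P_\theta(z+d)\le P_\theta(z)+\langle\nabla P_\theta(z),d\rangle+4\kappa L\|x\|^2+\frac{\theta L}{2}\|y\|^2 .
\end{equation}
If $v\in\cV$, then
\begin{equation}\label{eq:bias}
\|\nabla_w\Gamma(z)\|\le L\|v-v^*(w)\|\le\kappa\|\nabla_v\Lh(z)\| .
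\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:potential}.
\end{proof}

The lemma explains why the method converges. Since $\nabla_vP_\theta=-\theta\nabla_v\Lh$, ascent on $\Lh$ in $v$ is exactly descent on $P_\theta$. Since $\nabla_wP_\theta=\nabla_w\Lh+(1+\theta)\nabla_w\Gamma$, descent on $\Lh$ in $w$ is descent on $P_\theta$ with a bias. By \eqref{eq:bias}, the bias costs at most a multiple of $\eta_1\kappa^2\|\nabla_v\Lh\|^2$ per step, while the step in $v$ gains $\frac12\theta\eta_2\|\nabla_v\Lh\|^2$. We will take $\theta=8\kappa^2\eta_1/\eta_2$, so that the gain covers the cost within the same iteration.

\section{Optimization Properties of \GDA{}}

\subsection{Optimization Guarantees}

Following \cite{fedot}, put
\[
\eta_\sigma^2:=\eta_1^2\sigma_w^2+\eta_2^2\sigma_v^2,\qquad
\eta_\rho^2:=\eta_1^2\rho_w^2+\eta_2^2\rho_v^2,\qquad
\Delta_\Lambda:=\Lambda(w_0)-\inf_{\cW}\Lambda .
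\]
We require the positive stepsizes to satisfy
\begin{equation}\label{eq:steps}
\eta_2\le\frac1L,\qquad \eta_1\le\frac{\eta_2}{8\kappa^2},\qquad 4(\tau-1)^2L^2(\eta_1^2+\eta_2^2)\le1 .
\end{equation}
Local updates enter the analysis only through the drift $\delta_t:=\bigl(\frac1n\sum_i\|z_t^i-\zb_t\|^2\bigr)^{1/2}$.

\begin{lemma}\label{lem:drift}
Under Assumptions~\ref{as:loss} and~\ref{as:noise} and condition \eqref{eq:steps}, every $t\ge0$ satisfies
\[
\E\,\delta_t^2\le8(\tau-1)\eta_\sigma^2+8(\tau-1)^2\eta_\rho^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

\begin{theorem}[{\cite[Theorem 4]{fedot}}, with explicit constants]\label{thm:main}
Under Assumptions~\ref{as:loss}--\ref{as:inactive} and condition \eqref{eq:steps}, every $T\ge1$ satisfies
\begin{equation}\label{eq:main}
\begin{split}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Lambda(\wb_t)\|^2
\le{}&\frac{4\Delta_\Lambda}{\eta_1T}+\frac{16\kappa^2LD^2}{\eta_2T}
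+16\eta_1\kappa L\frac{\sigma_w^2}{n}+16\eta_2\kappa^2L\frac{\sigma_v^2}{n}\\
&+176\kappa^2L^2\bigl((\tau-1)\eta_\sigma^2+(\tau-1)^2\eta_\rho^2\bigr).
\end{split}
\end{equation}
In particular, $\E\|\nabla\Lambda(\wb_t)\|^2$ obeys this bound for some $t\in\{0,\dots,T-1\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For fixed $\tau$, stepsizes of order $1/\sqrt T$ give the rate $\mathcal O(1/\sqrt T)$ reported in \cite{fedot}.

\subsection{Comparison with the Original Statement}\label{sec:compare}

The stepsize conditions of \cite{fedot} are listed at the end of its proof. They are the first two conditions in \eqref{eq:steps}, the third with $32$ in place of $4$, and two further inequalities. Theorem~\ref{thm:main} therefore covers all of those stepsizes. The bound reached in that proof is
\[
\mathcal O\Bigl(\frac{\Delta_\Lambda}{\eta_1T}+\frac{\kappa^3LD^2}{\eta_2T}+\eta_1\kappa L\frac{\sigma_w^2}{n}+\eta_2\kappa^2L\frac{\sigma_v^2}{n}+\eta_\sigma^2\kappa^2L^2\tau+\eta_\rho^2\kappa^2L^2\tau^2\Bigr),
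\]
which \eqref{eq:main} implies term by term.

One could also read the original statement as allowing maximizers on the boundary of $\cV$, provided that the iterates stay feasible. Our argument covers this reading too.

\begin{prop}\label{prop:active}
In Theorem~\ref{thm:main}, replace Assumption~\ref{as:inactive} by the condition that $\zb_t\in\cW\times\cV$ almost surely for all $t\le T$. Then \eqref{eq:main} holds with $64\kappa LD^2/(\eta_2T)$ as its second term.
\end{prop}
\begin{proof}
See Appendix~\ref{app:active}.
\end{proof}

Finally, the main text of \cite{fedot} prints the third term as $\eta_1\sigma_w^2/n$, without the factor $\kappa L$ derived in its appendix. Part (a) below shows that this factor must be understood as part of the constant in that $\mathcal O(\cdot)$. Part (b) shows that the theorem fails if nothing is assumed about the constraint $\cV$ beyond Assumption~\ref{as:loss}.

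\begin{prop}\label{prop:sharp}
Let $n=\tau=1$ and $\Lh(w,v)=wv-\frac\mu2v^2$ on $\mathbb R^2$, with $0<\mu\le1$ and $L=\sqrt2$. Let the stepsizes satisfy \eqref{eq:steps}.
\begin{enumerate}\setlength\itemsep{0em}
\item[(a)] Add independent symmetric errors $\pm\sigma_w$ to $\nabla_w\Lh$ only. There are $z_0$ and compact intervals $\cW,\cV$ such that Assumptions~\ref{as:loss}--\ref{as:inactive} hold and $\E\,\Lambda'(\wb_t)^2\ge\eta_1\kappa L\sigma_w^2/16$ for all $t$.
\item[(b)] With exact gradients and $\cV=[1,2]$, the iterates $\wb_t$ stay in a compact interval $\cW$, but $\Lambda'(\wb_t)\ge1$ for all $t$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

In (a), the printed bound tends to $\eta_1\sigma_w^2(1+\eta_1\kappa^2L^2)\le2\eta_1\sigma_w^2$ as $T\to\infty$, while $\kappa L=2/\mu$ can be arbitrarily large. In (b), the bound tends to zero.

\section{Conclusion}

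We derived the convergence theorem for \GDA{} from the analysis of biased stochastic gradient descent. With the inner gap weighted by the ratio of the stepsizes, the error caused by inexact maximization is cancelled in the iteration where it arises, so it never has to be tracked over time. The communication pattern enters only through Lemma~\ref{lem:drift}. The same argument thus applies to any other scheme that preserves the network average and admits a bound on the drift.

\section{Appendix}

The first three subsections contain the entire proof of Theorem~\ref{thm:main}. All expectations are finite, because Lipschitz gradients and bounded variances make each iterate square integrable, and $\Lh$ and $\Lambda$ grow at most quadratically.

\subsection{Proof of Lemma \ref{lem:potential}}\label{app:potential}

Write $v^*=v^*(w)$. For $v\in\cV$ put $r=\|v-v^*\|$. Optimality gives $\langle\nabla_v\Lh(w,v^*),v-v^*\rangle\le0$. Hence, by strong concavity and the Lipschitz bound,
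\[
\Lh(w+x,v)-\Lh(w+x,v^*)
\le\langle\nabla_v\Lh(w+x,v^*),v-v^*\rangle-\frac\mu2r^2
\le L\|x\|r-\frac\mu2r^2\le\frac{\kappa L}{2}\|x\|^2 .
\]
Maximizing over $v$ gives $0\le\Lambda(w+x)-\Lh(w+x,v^*)\le\frac{\kappa L}2\|x\|^2$. Since $\Lh(\cdot,v^*)$ is $L$-smooth and $\kappa\ge1$,
\begin{equation}\label{eq:Lambda}
\bigl|\Lambda(w+x)-\Lambda(w)-\langle\nabla_w\Lh(w,v^*),x\rangle\bigr|\le\kappa L\|x\|^2 .
\end{equation}
This proves the formula for $\nabla\Lambda$, and so $\|\nabla_w\Gamma(z)\|\le Lr$. The second inequality in \eqref{eq:bias} follows from
\[
\mu r^2\le\langle\nabla_v\Lh(w,v^*)-\nabla_v\Lh(w,v),\,v-v^*\rangle\le r\|\nabla_v\Lh(w,v)\| .
\]

To prove \eqref{eq:upper}, suppose first that $\Lh$ is $C^2$. Both $\nabla^2_{ww}\Lh$ and the Jacobian $J$ of $\nabla_v\Lh$ have norm at most $L$. The Hessian is symmetric, so at every point
\[
|\langle d,\nabla^2\Lh\,d\rangle|
=\Bigl|\langle x,\nabla^2_{ww}\Lh\,x\rangle+\Bigl\langle y,J\binom{2x}{y}\Bigr\rangle\Bigr|
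\le L\|x\|^2+L\|y\|\sqrt{4\|x\|^2+\|y\|^2}
\le3L\|x\|^2+L\|y\|^2 .
\]
Taylor's formula then gives
\begin{equation}\label{eq:Lh}
\bigl|\Lh(z+d)-\Lh(z)-\langle\nabla\Lh(z),d\rangle\bigr|\le\frac{3L}2\|x\|^2+\frac L2\|y\|^2 .
\end{equation}
Mollification preserves the Lipschitz bounds and approximates $\Lh$ and $\nabla\Lh$ pointwise, so \eqref{eq:Lh} also holds when $\Lh$ is not $C^2$. Since $P_\theta=(1+\theta)\Lambda-\theta\Lh$ and $(1+\theta)\kappa+\frac32\theta\le4\kappa$, inequality \eqref{eq:upper} follows from \eqref{eq:Lambda} and \eqref{eq:Lh}. \qed

\subsection{Proof of Lemma \ref{lem:drift}}\label{app:drift}

For random vectors $u^1,\dots,u^n$ with average $\overline u$, let $[u^i]:=(\E\frac1n\sum_i\|u^i-\overline u\|^2)^{1/2}$. This is a seminorm on $n$-tuples, and it is at most $(\E\frac1n\sum_i\|u^i\|^2)^{1/2}$. Put
\[
k=\tau-1,\qquad \eta=\sqrt{\eta_1^2+\eta_2^2},\qquad B=2\bigl(k\eta_\rho+\sqrt k\,\eta_\sigma\bigr).
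\]
We show by induction that $[z_t^i]\le B$. This suffices, because $\E\,\delta_t^2=[z_t^i]^2$ and $B^2\le8k^2\eta_\rho^2+8k\eta_\sigma^2$.

The map $F_i:=(-\eta_1\nabla_w\Lh_i,\,\eta_2\nabla_v\Lh_i)$ is $\eta L$-Lipschitz, and $[F_i(\zb_r)]\le\eta_\rho$ for every $r$ by Assumption~\ref{as:loss}(iii). Let $s\le t$ be the latest index whose iterates were produced by initialization or averaging. Then $t-s\le k$ and
\[
z_t^i=\zb_s+\sum_{r=s}^{t-1}\bigl(F_i(z_r^i)-F_i(\zb_r)\bigr)+\sum_{r=s}^{t-1}F_i(\zb_r)+\sum_{r=s}^{t-1}\varepsilon_r^i ,
\]
where the noise terms $\varepsilon_r^i$ are martingale differences in $r$ with $\E\|\varepsilon_r^i\|^2\le\eta_\sigma^2$. The first term does not depend on $i$, so it has seminorm zero. The triangle inequality, the induction hypothesis and $k\eta L\le\frac12$ give
\[
[z_t^i]\le k\eta LB+k\eta_\rho+\sqrt k\,\eta_\sigma\le B ,
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

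By Assumption~\ref{as:inactive}, $\nabla_v\Lh(w_0,v^*(w_0))=0$, so $\Gamma(z_0)\le LD^2/2$. By the same assumption and Lemma~\ref{lem:potential}, replacing $\cV$ by the whole space changes neither $\Lambda$ nor $\nabla\Lambda$ at points of $\cW$. We make this replacement, after which \eqref{eq:bias} and $\Gamma\ge0$ hold everywhere.

Let $\theta=8\kappa^2\eta_1/\eta_2\le1$ and $P=P_\theta$. Fix $t$ and write
\[
p=\nabla_wP(\zb_t),\qquad e=\nabla_w\Gamma(\zb_t),\qquad g=\nabla_v\Lh(\zb_t),\qquad (a,b)=\frac1n\sum_{i=1}^n\nabla\Lh_i(z_t^i).
\]
Averaging does not move the network average. Hence, given the past, the increment $\zb_{t+1}-\zb_t$ has mean $(-\eta_1a,\eta_2b)$, and its two blocks have variances at most $\eta_1^2\sigma_w^2/n$ and $\eta_2^2\sigma_v^2/n$.

Insert this increment into \eqref{eq:upper} and take the conditional expectation $\E_t$. We have $\nabla_vP(\zb_t)=-\theta g$ and $\theta\eta_2=8\kappa^2\eta_1$, while \eqref{eq:steps} gives $4\kappa L\eta_1\le\frac12$ and $L\eta_2\le1$. With $N:=4\eta_1\kappa L\sigma_w^2/n+4\eta_2\kappa^2L\sigma_v^2/n$, we obtain
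\begin{equation}\label{eq:square}
\begin{split}
\frac{\E_tP(\zb_{t+1})-P(\zb_t)}{\eta_1}
&\le-\langle p,a\rangle+\tfrac12\|a\|^2+8\kappa^2\bigl(-\langle g,b\rangle+\tfrac12\|b\|^2\bigr)+N\\
&=\tfrac12\bigl(\|a-p\|^2-\|p\|^2\bigr)+4\kappa^2\bigl(\|b-g\|^2-\|g\|^2\bigr)+N .
\end{split}
\end{equation}
By the Lipschitz bounds, $\|a-\nabla_w\Lh(\zb_t)\|\le L\delta_t$ and $\|b-g\|\le L\delta_t$. Also $p=\nabla_w\Lh(\zb_t)+(1+\theta)e=\nabla\Lambda(\wb_t)+\theta e$. Therefore
\[
\|a-p\|^2\le(2\|e\|+L\delta_t)^2\le6\|e\|^2+3L^2\delta_t^2,\qquad
\|p\|^2\ge\tfrac12\|\nabla\Lambda(\wb_t)\|^2-\|e\|^2 ,
\]
and \eqref{eq:square} becomes
\begin{equation}\label{eq:onestep}
\frac{\E_tP(\zb_{t+1})-P(\zb_t)}{\eta_1}
\le-\tfrac14\|\nabla\Lambda(\wb_t)\|^2+\Bigl\{\tfrac72\|e\|^2-4\kappa^2\|g\|^2\Bigr\}+\tfrac{11}2\kappa^2L^2\delta_t^2+N .
\end{equation}
The term in braces is nonpositive by \eqref{eq:bias}. Take expectations and sum over $t<T$. Since $P(\zb_T)\ge\inf_\cW\Lambda$,
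\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Lambda(\wb_t)\|^2
\le\frac{4\bigl(\Delta_\Lambda+\theta LD^2/2\bigr)}{\eta_1T}+4N+22\kappa^2L^2\max_{t<T}\E\,\delta_t^2 .
\]
Substituting $\theta$, $N$ and Lemma~\ref{lem:drift} gives \eqref{eq:main}. \qed

\subsection{Proof of Proposition \ref{prop:active}}\label{app:active}

We now keep the given set $\cV$. Both \eqref{eq:bias} and $\Gamma\ge0$ hold at the iterates, but $\Gamma(z_0)$ may exceed $LD^2/2$. We therefore flatten the potential where the gap is large. Define
\[
h(s)=\Bigl(\frac{\mu D^2}{\max\{s,\mu D^2\}}\Bigr)^2,\qquad H(s)=\int_0^sh(u)\,du,\qquad Q=\Lambda+\theta H(\Gamma).
\]
On $[0,\infty)$, the function $H$ is concave and takes values in $[0,2\mu D^2]$. With $h_t=h(\Gamma(\zb_t))\le1$, concavity gives
\[
Q(\zb_{t+1})-Q(\zb_t)\le P_{\theta h_t}(\zb_{t+1})-P_{\theta h_t}(\zb_t).
\]
The weight $\theta h_t$ is determined by the past. Using it in place of $\theta$ in \eqref{eq:square} multiplies the terms from the $v$ block by $h_t$. So \eqref{eq:onestep} holds for $Q$, with $\frac72\|e\|^2-4\kappa^2h_t\|g\|^2$ in the braces.

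If $h_t=1$, this term is nonpositive as before. Otherwise, concavity of $\Lh$ in $v$ gives $\Gamma(\zb_t)\le D\|g\|$, and by \eqref{eq:bias},
\[
\|e\|\le LD\le\frac{LD^2}{\Gamma(\zb_t)}\|g\|=\kappa\sqrt{h_t}\,\|g\| ,
\]
so it is again nonpositive. Summing as before, with $Q(z_0)-Q(\zb_T)\le\Delta_\Lambda+2\theta\mu D^2$, proves the claim. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

If $\xi_t$ denotes the error in $\nabla_w\Lh$, the iteration is
\[
\zb_{t+1}=A\zb_t-\eta_1\binom{\xi_t}{0},\qquad A=\begin{pmatrix}1&-\eta_1\\ \eta_2&1-\eta_2\mu\end{pmatrix}.
\]
The eigenvalues of $A$ are $1-s$, where $s^2-\eta_2\mu s+\eta_1\eta_2=0$. They lie in $(0,1)$, because $\eta_1\le\eta_2\mu^2/16$ and $\eta_2\mu<1$. The errors are bounded, so for each $z_0$ all the $\wb_t$ lie in one deterministic interval $\cW=[-R,R]$. Part (b) follows, since $\Lambda'(w)=v^*(w)\in[1,2]$ by Lemma~\ref{lem:potential}.

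For (a), start at $(w_0,0)$ and take $\cV=[-R/\mu,R/\mu]$. The assumptions then hold, and $\Lambda'(w)=w/\mu$ on $\cW$. Let $(\alpha_t,\beta_t)^\top=A^t(1,0)^\top$ and $K=\mu/(2\eta_1)$. Induction on $t\le K$ gives
\[
0\le\beta_t\le1/\mu,\qquad \tfrac12\le1-t\eta_1/\mu\le\alpha_t\le1 .
\]
Considering $t\le K$ and $t>K$ separately, we get
\[
\E\,\wb_t^2=\alpha_t^2w_0^2+\eta_1^2\sigma_w^2\sum_{r<t}\alpha_r^2\ge\tfrac14\min\{w_0^2,\;K\eta_1^2\sigma_w^2\}.
\]
For large $w_0$, this gives $\E\,\Lambda'(\wb_t)^2\ge\eta_1\sigma_w^2/(8\mu)=\eta_1\kappa L\sigma_w^2/16$ for every $t$. \qed

\end{document}
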